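\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}

\title{\LARGE \bf
Timing and Route Selection with Two Agents:\\ A Short Proof of the Equilibrium Classification
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of Wang and Liu's classification of the pure strategy subgame perfect equilibria (SPEs) of a Stackelberg game in which two agents, with equal marginal travel costs and a common rule for breaking route ties, each choose an arrival time and a route. The agents travel together exactly when the gap between the two territories is at most the least route cost of traveling alone minus the least route cost of traveling together. This single comparison gives all five cases of the two-route theorem, and it holds for any finite number of routes. Like the original proof, ours lets the follower arrive just ahead of the leader in subgames where no exact best response exists. We make this convention precise and determine exactly when an SPE exists without it.
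\end{abstract}

\section{Introduction}

Members of a traveling group are often both partners and rivals. Migratory birds survive better in flocks \cite{beauchamp2021}, yet the bird that reaches the breeding ground first has the first pick of territories \cite{kokko1999}. A migrant must also decide which way to go, and the shortest way need not be the best \cite{alerstam2001}.

Sequential games have been used to study these tradeoffs. Kokko \cite{kokko1999} modeled the competition for early arrival. Wang, DuBay, and Liu \cite{wang2023} added a benefit from arriving together. With two agents, their game ends either in a flock or with the stronger agent arriving just early enough to deter the weaker one. Wang, Moharrami, and Liu \cite{wang2024} let a flock span a window of time. Wang and Liu \cite{wang2025} then added a choice of route to the model of \cite{wang2023}. Their main result, \cite[Theorem~1]{wang2025}, lists the equilibria of the 2-agent 2-route game in five parameter cases. Its proof, the only one we know, first restricts the shape of an equilibrium through four propositions and a corollary, and then compares utilities case by case.

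In this paper, we prove that theorem directly, under the same assumptions: equal marginal travel costs, common tie-breaking among routes, and the same reading of subgame perfection (Section~\ref{sec:concept}). The routes matter only through two numbers, the least route cost $S$ of an agent traveling alone and the least route cost $F$ of an agent in a flock. If the territory gap is at most $S-F$, the leader can obtain the highest utility the game offers it. If the gap is larger, the follower never joins, and only a choice of time is left. Neither argument compares one route with another. The five cases arise at the end, when $S-F$ is evaluated.

Several ingredients come from earlier work. The two route minimizations appear in \cite[Section~III-B]{wang2025}, where they are used after the main theorem to describe the $n$-route game. The deterrence time is from \cite{wang2023}, and moving at a rival's point of indifference is a classical idea in timing games \cite{fudenberg1985}. For games without routes, \cite{wang2024} checks that deterrence pays for the leader (Theorem~1, Case~1) and argues from the leader's best possible outcome (Theorem~2, Case~1). Our contribution is to combine these around the threshold $S-F$, so that no preliminary results on the shape of equilibria are needed.

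Section~\ref{sec:model} sets up the game. Section~\ref{sec:equilibrium} contains the whole proof, for two routes and then for $n$ routes. Section~\ref{sec:discussion} compares it with the original proof and examines the solution concept, and Section~\ref{sec:conclusion} concludes.

\section{Game Model and Preliminaries}\label{sec:model}

We use the model of \cite{wang2025}. There are two agents with strengths $\beta_1>\beta_2>0$, two territories with qualities $E_1>E_2>0$, and a set of routes $\mathcal X=\{1,\dots,n\}$ with difficulties $1\le\delta_1<\dots<\delta_n$. Agent $i$ chooses an arrival time $t_i\in\mathbb R$ and a route $x_i\in\mathcal X$. An outcome is written $(t_1,x_1,t_2,x_2)$.

\subsection{Assumptions}

\noindent (1) Order of play: Agent 1 commits to $(t_1,x_1)$. Agent 2 observes this and then chooses $(t_2,x_2)$.

\noindent (2) Territories: Agent 2 receives $E_1$ if $t_2<t_1$, and Agent 1 receives it otherwise. The other agent receives $E_2$.

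\noindent (3) Flocking: The agents form a flock if and only if $(t_1,x_1)=(t_2,x_2)$.

\subsection{The utility function}

Fix an ideal arrival time $t_o$, a marginal travel cost $c_o>0$ common to both agents, and a nominal risk $r>0$. An agent's utility is the quality of its territory, minus the timing cost $k_i(t_i)=(t_i-t_o)^2/\beta_i$, minus a route cost. The route cost combines travel cost and risk. On route $x$ it is
\[
s(x)=c_o\delta_x+\frac{r}{\delta_x}
\quad\text{or}\quad
f(x)=c_o\delta_x+\frac{r}{2\delta_x},
\]
according to whether the agent is alone or in a flock. Put
\begin{gather*}
S=\min_{x\in\mathcal X}s(x),\qquad F=\min_{x\in\mathcal X}f(x),\\
\Delta=E_1-E_2,\qquad T=t_o-\sqrt{\Delta\beta_2}.
\end{gather*}
Then $F<S$, $T<t_o$, and $k_1(T)<k_2(T)=\Delta$.

Agent 2 \emph{preempts} if $t_2<t_1$, \emph{joins} if $(t_2,x_2)=(t_1,x_1)$, and \emph{yields} otherwise. The utilities are as follows.
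\begin{center}
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|c|c}
 & $u_1$ & $u_2$\\ \hline
preempt & $E_2-k_1(t_1)-s(x_1)$ & $E_1-k_2(t_2)-s(x_2)$\\
join & $E_1-k_1(t_1)-f(x_1)$ & $E_2-k_2(t_1)-f(x_1)$\\
yield & $E_1-k_1(t_1)-s(x_1)$ & $E_2-k_2(t_2)-s(x_2)$
\end{tabular}
\end{center}

\subsection{The solution concept}\label{sec:concept}

The times $t_2<t_1$ form an open set, so Agent 2 may have no best response. In that event the proofs in \cite{wang2024,wang2025} let it arrive at $t_1-\epsilon$ for a small $\epsilon>0$. We formalize this as follows. A pure strategy of Agent 2 is \emph{admissible} if it plays a best response whenever there is one, and preempts otherwise. An \emph{SPE} is an admissible strategy together with an action of Agent 1 that is optimal against it. As in \cite{wang2025}, we describe SPEs, and count them, by their outcomes.

This convention is forced if Agent 2 is to be nearly optimal. A yielding response $(t_2,x_2)$ is no better than $(\max\{t_1,t_o\},x_2)$, so the search among responses that join or yield reduces to finitely many, and one of them is best. Hence, when there is no best response overall, every response with utility close enough to the supremum preempts. Agent 1's utility does not depend on which preemption is used.

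Some such convention is also necessary: without it the existence claims of \cite[Theorem~1]{wang2025} fail in every competitive case. We return to this in Section~\ref{sec:exact}.

\section{Equilibrium Analysis}\label{sec:equilibrium}

We first solve the game on each side of the threshold $S-F$. In the two propositions below, the number of routes is arbitrary and ties may be broken in any way. Both proofs apply to every admissible strategy of Agent 2.

\begin{prop}[Cooperation]\label{prop:coop}
If $\Delta\le S-F$, the SPE outcomes are exactly $(t_o,x,t_o,x)$ with $f(x)=F$.
\end{prop}

\begin{proof}
We always have $u_1\le E_1-F$, with equality exactly at the listed outcomes. So it suffices to show that Agent 1 can force each of them. Let it play $(t_o,x)$ with $f(x)=F$. Joining pays Agent 2 the amount $E_2-F\ge E_1-S$. Preempting pays less than $E_1-S$ because $k_2(t_2)>0$, and yielding pays less than $E_1-S$ because $E_2<E_1$. Thus joining is the unique best response.
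\end{proof}

\begin{prop}[Competition]\label{prop:comp}
If $\Delta>S-F$, the SPE outcomes are exactly $(T,x,t_o,y)$ with $s(x)=s(y)=S$.
\end{prop}

\begin{proof}
Let $v(t)=E_1-k_2(t)-S$. For $t<t_1$, this is what Agent 2 gets from its best preemption at time $t$. The function $v$ is continuous, and strictly increasing for $t\le t_o$.

Joining pays at most $E_2-k_2(t_1)-F<v(t_1)$, so it is beaten by preempting just before $t_1$. Hence Agent 2 never joins. Yielding pays at most $E_2-S=v(T)$.
\begin{itemize}
\item If $t_1>T$, preempting strictly between $T$ and $\min\{t_1,t_o\}$ can earn more than $v(T)$. So Agent 2 preempts, and $u_1\le E_2-S$.
\item If $t_1\le T$, every preemption pays less than $v(T)$. So the best responses are the yielding ones that attain $v(T)$, namely $(t_o,y)$ with $s(y)=S$, and $u_1=E_1-k_1(t_1)-s(x_1)$.
\end{itemize}
Over $t_1\le T$, the last expression is largest exactly when $t_1=T$ and $s(x_1)=S$. Its value there exceeds $E_2-S$, because $k_1(T)<\Delta$. These are therefore the optimal actions of Agent 1.
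\end{proof}

From now on we assume, as in \cite{wang2025}, that the agents choose among equally good routes by a common deterministic rule. In Proposition~\ref{prop:comp} both agents choose from the minimizers of $s$, so the rule gives $x=y$. In either proposition, each minimizing route is selected by some rule.

\subsection{The 2-agent 2-route game}

Let $n=2$ and $\delta_2=\lambda\delta_1$ with $\lambda>1$.

\begin{theo}[Wang and Liu {\cite[Theorem~1]{wang2025}}]\label{theo:main}
With SPE defined as in Section~\ref{sec:concept} and a common rule for route ties, the pure strategy SPE outcomes of the 2-agent 2-route game are exactly the following. Where two outcomes are listed together, both occur, and the rule decides between them.

\noindent (1) If $c_o\delta_1^2<\frac{r}{2\lambda}$:
\begin{itemize}
\item $(t_o,2,t_o,2)$ when $\Delta\le\frac{r}{2\lambda\delta_1}$;
\item $(T,2,t_o,2)$ otherwise.
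\end{itemize}
(2) If $c_o\delta_1^2=\frac{r}{2\lambda}$:
\begin{itemize}
\item $(t_o,1,t_o,1)$ and $(t_o,2,t_o,2)$ when $\Delta\le\frac{r}{2\lambda\delta_1}$;
\item $(T,2,t_o,2)$ otherwise.
\end{itemize}
(3) If $\frac{r}{2\lambda}<c_o\delta_1^2<\frac{r}{\lambda}$:
\begin{itemize}
\item $(t_o,1,t_o,1)$ when $\Delta\le(\lambda-1)c_o\delta_1-\frac{(\lambda-2)r}{2\lambda\delta_1}$;
\item $(T,2,t_o,2)$ otherwise.
\end{itemize}
(4) If $c_o\delta_1^2>\frac{r}{\lambda}$:
\begin{itemize}
\item $(t_o,1,t_o,1)$ when $\Delta\le\frac{r}{2\delta_1}$;
\item $(T,1,t_o,1)$ otherwise.
\end{itemize}
(5) If $c_o\delta_1^2=\frac{r}{\lambda}$:
\begin{itemize}
\item $(t_o,1,t_o,1)$ when $\Delta\le\frac{r}{2\delta_1}$;
\item $(T,1,t_o,1)$ and $(T,2,t_o,2)$ otherwise.
\end{itemize}
\end{theo}

\begin{proof}
By Propositions~\ref{prop:coop} and~\ref{prop:comp}, we need only minimize $f$ and $s$. The signs of
\begin{align*}
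f(2)-f(1)&=\tfrac{\lambda-1}{\delta_1}\left(c_o\delta_1^2-\tfrac{r}{2\lambda}\right),\\
s(2)-s(1)&=\tfrac{\lambda-1}{\delta_1}\left(c_o\delta_1^2-\tfrac{r}{\lambda}\right)
\end{align*}
give the routes in the first and second line of each case, respectively. Accordingly, the threshold $S-F$ equals
\begin{align*}
s(2)-f(2)&=\tfrac{r}{2\lambda\delta_1} &&\text{in (1), (2)},\\
s(2)-f(1)&=(\lambda-1)c_o\delta_1-\tfrac{(\lambda-2)r}{2\lambda\delta_1} &&\text{in (3)},\\
s(1)-f(1)&=\tfrac{r}{2\delta_1} &&\text{in (4), (5)}.\qedhere
\end{align*}
\end{proof}

\subsection{The 2-agent $n$-route game}

Propositions~\ref{prop:coop} and~\ref{prop:comp} did not use $n=2$, so they also give the following.

\begin{coro}\label{coro:n}
For any $n\ge1$ and any fixed common rule for route ties, the SPE outcome, in the sense of Section~\ref{sec:concept}, exists and is unique:\\
(1) If $\Delta\le S-F$, it is $(t_o,x^*,t_o,x^*)$, where $x^*$ is the minimizer of $f$ selected by the rule;\\
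(2) If $\Delta>S-F$, it is $(T,x^*,t_o,x^*)$, where $x^*$ is the minimizer of $s$ selected by the rule.
\end{coro}

These two types are listed in \cite[Corollary~3]{wang2025}. Corollary~\ref{coro:n} adds the condition that decides which of them occurs.

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the earlier proof \cite{wang2025}}

The proof in \cite{wang2025} begins by excluding, one family at a time, outcomes that cannot be equilibria: late arrivals, equal times on different routes, different times on different routes, and early arrivals by Agent 2. It then finds $T$ and goes through the five cases to decide between cooperation and competition.

Here the exclusions are unnecessary. Below the threshold, Agent 1 reaches its global maximum, so we never examine the responses to its other actions. Above the threshold, one inequality rules out joining after every action of Agent 1, and the choices of time and route then separate. Propositions~1--4 and Corollary~1 of \cite{wang2025} can be read off from the resulting list of outcomes. The three thresholds in Theorem~\ref{theo:main} are all the same quantity $S-F$; the one in Case (3) looks different only because its two minima are attained on different routes.

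\subsection{The role of the preemption convention}\label{sec:exact}

Call an SPE \emph{exact} if Agent 2 plays a best response in every subgame, as the textbook definition requires. The following result, proved in the Appendix, is not needed for Theorem~\ref{theo:main}.

\begin{prop}\label{prop:exact}
An exact SPE exists if and only if $\Delta\le S-\max_{x\in\mathcal X}f(x)$. In that case every SPE is exact.
\end{prop}

In particular, no exact SPE exists when $\Delta>S-F$. So the competitive cases of Theorem~\ref{theo:main} cannot be proved under the textbook definition, and some of the cooperative ones cannot either. When exact SPEs do exist, Theorem~\ref{theo:main} describes precisely their outcomes.

The convention acts only off the equilibrium path. In both Propositions~\ref{prop:coop} and~\ref{prop:comp}, Agent 2's response to the equilibrium action of Agent 1 is a true best response. In the subgames that have none, its preemption can be chosen within any prescribed $\epsilon>0$ of the supremum without changing the outcome.

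\section{Conclusion}\label{sec:conclusion}

We reproved the equilibrium classification of \cite{wang2025} for two agents with equal marginal travel costs and common route tie-breaking, under the preemption convention on which the original proof also relies. One comparison, between the territory gap $\Delta$ and the saving $S-F$ from flocking, determines the type of equilibrium for any finite number of routes. We did not treat unequal marginal costs or more than two agents.

\appendix

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Suppose that $\Delta>S-f(x)$ for some route $x$, and consider the subgame after $(t_o,x)$. Agent 2's utilities from preempting have supremum $E_1-S$, which is not attained. Joining pays $E_2-f(x)<E_1-S$, and yielding pays at most $E_2-S<E_1-S$. This subgame has no best response, so there is no exact SPE.

Now suppose that $\Delta\le S-f(x)$ for every $x$, and fix $(t_1,x_1)$. By Section~\ref{sec:concept}, there is a best response among those that join or yield. If $t_1>t_o$, there is also a best preemption, namely $(t_o,y)$ with $s(y)=S$. If $t_1\le t_o$, every preemption pays less than
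\[
E_1-k_2(t_1)-S\le E_2-k_2(t_1)-f(x_1),
\]
and the right side is the utility of joining. In both cases a best response exists, so every SPE is exact. Since $\Delta\le S-F$, Proposition~\ref{prop:coop} provides one.
\end{proof}

\end{document}
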